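# Limits of Semi-Explicit Solvability for Risk-Aware Mean-Field-Type Games under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar mean-field-type games with multiplicative noise have linear feedback equilibria when risk is an even central moment. We determine how far this extends. The noise is i.i.d., centered and has all moments. State and actions are penalized by one law-invariant risk functional, which is positive, convex along rays and $L^s$-continuous away from zero. Suppose that the nonzero magnitudes of the noise do not lie in a geometric progression. Then linear equilibria, with gains independent of the initial law, exist for all coefficients if and only if the risk is $C\|x-\mathbb Ex\|_p^m$ with $p,m\ge1$. If the gains may depend on the initial law, the risk must still be a function of one absolute central moment. The condition on the noise is sharp when the noise multiplies both state and actions, and it is unnecessary when the noise multiplies the state alone. Under the same conditions, for the $m$-th power of a deviation measure at distance $D$ from an $L^p$ norm, the best approximation factor that linear strategies can guarantee lies between $(\sqrt D/2)^m$ and $D^m$. The results apply to expectiles, extremiles and convex mixtures of the second, third and fourth moments.

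## I. Introduction

In a mean-field-type game (MFTG), costs depend nonlinearly on the laws of the state and the actions. This lets agents penalize risk, but only a few such games can be solved by a formula. Barreiro-Gomez, Duncan, Pasik-Duncan and Tembine [1] solved a family of scalar discrete-time MFTGs with multiplicative noise and even central moments as costs. Their equilibria are linear in the state and its mean, with gains given by a backward recursion. They close by proposing extensions to skewness, kurtosis, expectiles and extremiles.

In this work we find the limit of that program for both multiplicative-noise models of [1]. The solution extends to powers of absolute central moments of any real order $p\ge1$. Within a broad class of risk functionals it extends to nothing else, apart from an exception for lattice noise in one model. We also bound the loss incurred by using linear strategies for other deviation measures.

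### A. Previous Works

Semi-explicit equilibria are known for variance costs [3], [4], for several non-quadratic costs in continuous time [5], and for even moments in discrete time [1], [2]. Ranade and Sahai [6] showed that linear strategies are optimal for moment stabilization of scalar systems with multiplicative actuation noise. These works prove that a given cost is tractable. A general formulation of discrete-time MFTGs is given in [7]. We know of no earlier converse under multiplicative noise.

The closest mathematical result is due to Aubrun and Nechita [8]; see also [9]. They proved that a law-invariant norm on simple random variables with $\|XY\|=\|X\|\|Y\|$ for *all* independent $X,Y$ is an $L^p$ norm. Mu, Pomatto, Strack and Tamuz [10] classified the monotone statistics that are additive over all independent pairs. In a game the noise law is fixed, so only one multiplier may be available. The proof in [8] takes powers of the variable being measured and does not apply. We borrow from it the idea of using large deviations, and show that one non-lattice multiplier suffices for the functionals considered here.

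Our tail estimate is a signed version of those of Bahadur and Ranga Rao [11] and Petrov [12]. We also use a representation of Kusuoka type [13] for deviation measures [14], and an index like that of [15]. Log-periodic Orlicz functions, on which our counterexample is built, appear for instance in [16].

### B. Contributions

*Exact solvability*

- We extend the equilibria of [1] to the risk $\|x-\mathbb Ex\|_p^m$ for all real $p,m\ge1$ (Proposition 1).
- Under the regularity conditions (R1)–(R3) and the noise condition (N), we prove that these are the only solvable risks, up to a constant factor (Proposition 2). Neither homogeneity nor full convexity is assumed.
- For every noise violating (N), we construct further solvable risks (Proposition 3).

*Loss of linear strategies*

- Under (N), we bound the best approximation factor for powers of deviation measures from both sides (Proposition 4). It is finite exactly when the measure is equivalent to an $L^p$ norm.
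- For expectiles and state-multiplicative noise, we determine it up to a factor $2^m$ (Example 2).

### C. How Does the Noise Select a Moment?

If a linear action is always a best response, then the risk of $y$ and the risk of $y$ times the noise have the same level sets, and these are convex. The associated norm is therefore multiplied by a constant at each noisy step. After many steps, the relevant part of the tail of the state depends on $y$ only through one number $\mathbb E|y|^p$. The norm cannot have depended on anything else.

### D. Long Products of Noise

Let $\mathcal L$ be the space of centered random variables with all moments finite, on an atomless probability space. A *deviation measure* is a law-invariant sublinear map $F:\mathcal L\to[0,\infty)$ that is positive away from $0$ and satisfies $F\le C\|\cdot\|_s$ for some finite $C,s$. It need not be even. Its *index* is
$$p(F)=\inf\{s\ge1:\ F\le C\|\cdot\|_s\text{ for some }C\}.$$
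A random variable $\xi$ is *log-lattice* if $|\xi|^{\mathrm i\omega}$ is a.s. constant on $\{\xi\ne0\}$ for some $\omega>0$. Equivalently, its nonzero magnitudes lie in a two-sided geometric progression. A variable with a density is never log-lattice. In products such as $y\xi$, the factors are always independent.

**Lemma 1.** *Let $F$ be a deviation measure of index $p$. Suppose that $\xi$ has all moments, takes both signs and is not log-lattice. Let $\Pi_n$ be a product of $n$ independent copies of $\xi$. Then there is a sequence $n_j\to\infty$ such that*
$$\frac{F(y\Pi_{n_j})}{F(z\Pi_{n_j})}\longrightarrow\frac{\|y\|_p}{\|z\|_p}\qquad\text{for all }y,z\in\mathcal L\setminus\{0\}.$$
*In particular, if $F(y\xi)=cF(y)$ for a constant $c$ and all $y$, then $F$ is a multiple of $\|\cdot\|_p$.* □

### E. Structure of the Paper

The games are introduced in §II. The classification is in §III and the loss bounds are in §IV. All proofs are collected in §V. Examples follow in §VI and conclusions in §VII.

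## II. Games with General Risk Functionals

### A. Problem Statement

In [1], the means of the state $x_k$ and the actions $u_{ik}$ form a separate deterministic game, which the choice of risk does not affect. We therefore work with the fluctuations $y_k=x_k-\mathbb Ex_k$ and $v_{ik}=u_{ik}-\mathbb Eu_{ik}$. For $I\ge1$ agents and $0\le k<N$, the two models are
$$y_{k+1}=\Big(a_ky_k+\sum_ib_{ik}v_{ik}\Big)\epsilon_{k+1},\tag{A}$$
$$y_{k+1}=a_ky_k+\sum_ib_{ik}v_{ik}+y_k\epsilon_{k+1}.\tag{B}$$
Model (A) is that of [1, Prop. 7], and (B) is that of [1, Props. 5, 6]. The $\epsilon_k$ are independent copies of $\epsilon\in\mathcal L\setminus\{0\}$, independent of $y_0\in\mathcal L$. Agent $i$ minimizes
$$L_i=\sum_{k=0}^Nq_{ik}\,\rho(y_k)+\sum_{k=0}^{N-1}r_{ik}\,\rho(v_{ik})$$
over actions $v_{ik}\in\mathcal L$ that are Borel functions of $(y_0,\dots,y_k)$. As in [1], the coefficients are $a_k,b_{ik}\in\mathbb R$ and $q_{ik},r_{ik}>0$.

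The *risk functional* $\rho:\mathcal L\to[0,\infty)$ satisfies:

- **(R1)** $\rho$ is law-invariant, and $\rho(y)=0$ if and only if $y=0$.
- **(R2)** For each $y$, the map $t\mapsto\rho(ty)$ is convex on $[0,\infty)$.
- **(R3)** For some finite $s\ge 1$, $\rho$ is $\|\cdot\|_s$-continuous on $\mathcal L\setminus\{0\}$.

For $y\ne0$, the map in (R2) is then continuous, strictly increasing and unbounded. Since $\rho(ty)\le t\rho(y)$ for $0\le t\le1$, the functional $\rho$ is also continuous on every finite-dimensional subspace.

Fix the model, the law of $\epsilon$, $I$ and $\rho$. A *game* is a choice of horizon, coefficients and law of $y_0$. A *linear profile* is $v_{ik}=-\kappa_{ik}y_k$ with deterministic gains. It is a *$K$-equilibrium* if each agent's cost is at most $K$ times its cost after any unilateral deviation. An *equilibrium* is a $1$-equilibrium.

We call $\rho$ *solvable* if, for every horizon and all coefficients, some linear profile is an equilibrium for every $y_0$. This is the form of the results in [1].

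### B. Extension to Absolute Moments

Put $\mu(w)=|w|\,\|\epsilon\|_p$ in model (A) and $\mu(w)=\|w+\epsilon\|_p$ in model (B).

**Proposition 1.** *For $p,m\ge1$, the risk $\rho=\|\cdot\|_p^m$ is solvable in both models. Start from $\alpha_{iN}=q_{iN}$, let $(\kappa_{ik})_i$ minimize*
$$\sum_i\frac{r_{ik}}{\alpha_{i,k+1}}|\kappa_i|^m+\mu\Big(a_k-\sum_ib_{ik}\kappa_i\Big)^m\tag{1}$$
*over $\mathbb R^I$, and set*
$$\alpha_{ik}=q_{ik}+r_{ik}|\kappa_{ik}|^m+\alpha_{i,k+1}\,\mu\Big(a_k-\sum_jb_{jk}\kappa_{jk}\Big)^m.\tag{2}$$
*These gains form an equilibrium with costs $\alpha_{i0}\rho(y_0)$.* □

**Remark 1.** In model (A) with $m>1$, the minimizer is
$$\kappa_{ik}=\frac{a_kc_{ik}}{1+\sum_jb_{jk}c_{jk}},\qquad c_{ik}=\operatorname{sgn}(b_{ik})\Big(\frac{\alpha_{i,k+1}\|\epsilon\|_p^m|b_{ik}|}{r_{ik}}\Big)^{1/(m-1)}.$$
The case $p=m=2o$ is [1, Prop. 7], except that the recursion printed there omits the factor $\mathbb E\epsilon^{2o}$ from its last term. □

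## III. Classification of Solvable Risks

### A. The Converse

The noise condition is the following.

**(N)** The model is (B), or the model is (A) and $\epsilon$ is not log-lattice.

**Proposition 2.** *Assume (R1)–(R3) and (N).*

1. *Suppose that every game of horizon $1$ in model (A), or of horizon $2$ in model (B), has a linear equilibrium. The gains may depend on the law of $y_0$. Then $\rho=\psi(\|\cdot\|_p)$ for some $p\in[1,\infty)$ and some convex, strictly increasing $\psi$.*
2. *The risk $\rho$ is solvable if and only if $\rho=C\|\cdot\|_p^m$ with $C>0$ and $p,m\in[1,\infty)$.* □

**Remark 2.** The necessity proofs, including the lower bound in §IV, use games in which one agent acts on the state, once, and $y_0$ takes finitely many values. They therefore apply to every $I\ge1$, and to each agent separately if the agents have different risk functionals. □

### B. Sharpness of the Noise Condition

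**Proposition 3.** *In model (A), suppose that $|\epsilon|^{\mathrm i\omega}$ is a.s. constant on $\{\epsilon\neq0\}$, where $\omega>0$. Let $p>1$, $\zeta=p+\mathrm i\omega$ and $0<\eta\le p(p-1)/|\zeta(\zeta-1)|$. Then*
$$F(y)=\Big(\mathbb E|y|^p+\eta\,\big|\mathbb E|y|^{\zeta}\big|\Big)^{1/p}$$
*is a norm. For every $m\ge1$, the risk $F^m$ is solvable with the gains (1)–(2), but it is not a function of any single absolute moment of order at least one.* □

## IV. The Loss of Linear Strategies

For a deviation measure $F$ of index $p$, define its distance from the $L^p$ norm by
$$D(F)=\sup_{v,w\in\mathcal L\setminus\{0\}}\frac{F(w)\,\|v\|_p}{F(v)\,\|w\|_p}\in[1,\infty].$$
Let $K^*$ be the infimum of all $K$ such that every game has a linear $K$-equilibrium. Here the gains may depend on the initial law.

**Proposition 4.** *Assume (N). Let $\rho=F^m$, where $F$ is a deviation measure and $m\ge1$. Then*
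$$\Big(\tfrac12\sqrt{D(F)}\Big)^m\le K^*\le D(F)^m.$$
*In particular, $K^*$ is finite if and only if $F$ is equivalent to an $L^p$ norm.* □

## V. Proofs

### Proof of Lemma 1

*Step 1: tails.* For $h>0$ let $\Lambda(h)=\log\mathbb E|\xi|^h$, and let $\mathbb E_h$ be expectation under the tilted law $|\xi|^he^{-\Lambda(h)}\mathbb P$. Under this law, $\log|\xi|$ has mean $\Lambda'(h)$ and variance $\sigma_h^2=\Lambda''(h)>0$. Put
$$t_n(h)=e^{n\Lambda'(h)},\qquad\gamma(h)=h\Lambda'(h)-\Lambda(h).$$
Strict convexity and $\Lambda(0+)\le0$ give $\gamma(h)>0$. We claim that, for each $y\in\mathcal L$ and uniformly for $h$ in a compact interval $J\subset(0,\infty)$,
$$\mathbb P\big(\pm y\Pi_n>t_n(h)\big)=\frac{e^{-n\gamma(h)}}{2h\sigma_h\sqrt{2\pi n}}\big(\mathbb E|y|^h+o(1)\big).\tag{3}$$

Let $X=\log|\xi|-\Lambda'(h)$ and define
$$\phi_h(\theta)=\mathbb E_he^{\mathrm i\theta X},\qquad\tilde\phi_h(\theta)=\mathbb E_h\big[\operatorname{sgn}(\xi)e^{\mathrm i\theta X}\big].$$
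Both are jointly continuous in $(h,\theta)$. Since $\xi$ is not log-lattice, $|\phi_h(\theta)|<1$ for $\theta\ne0$. Also $|\tilde\phi_h(\theta)|<1$ for all $\theta$. Otherwise $\operatorname{sgn}(\xi)|\xi|^{\mathrm i\theta}$ would be constant on $\{\xi\ne0\}$. For $\theta=0$ this contradicts the sign assumption, and for $\theta\ne0$ squaring makes $\xi$ log-lattice.

Uniformly on $J$ we have $\phi_h(\theta)=1-\sigma_h^2\theta^2/2+O(|\theta|^3)$. Hence for each $T$ there is $c_T>0$ with
$$|\phi_h(\theta)|\le e^{-c_T\theta^2},\qquad|\tilde\phi_h(\theta)|\le e^{-c_T}\qquad(|\theta|\le T,\ h\in J).\tag{4}$$

For large $\theta$ we use Wiener's argument for positive definite functions. Let $k=\lfloor n/2\rfloor$. There are a real random variable $W$ and a random sign $S$ with $|\phi_h|^{2k}=\mathbb Ee^{\mathrm i\theta W}$ and $|\tilde\phi_h|^{2k}=\mathbb E[Se^{\mathrm i\theta W}]$. The kernel $\Delta(\theta)=(1-|\theta|)_+$ has Fourier transform $\hat\Delta\ge0$. So for every $\theta_0$,
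$$\int\Delta(\theta-\theta_0)|\tilde\phi_h|^{2k}\,d\theta\le\mathbb E\hat\Delta(W)=\int\Delta\,|\phi_h|^{2k}\,d\theta\le\frac C{\sqrt n},$$
and the same bound holds with $\phi_h$ on the left. Thus the integrals of $|\phi_h|^n$ and $|\tilde\phi_h|^n$ over any unit interval are $O(n^{-1/2})$, uniformly.

Let $\chi$ be the continuous ramp that rises linearly from $0$ to $1$ on $[x_0,x_0+\eta]$, where $\eta>0$ and $x_0\in\{-\eta,0\}$. For $\zeta=h+\mathrm i\theta$,
$$\hat\chi(\zeta):=\int\chi(x)e^{-\zeta x}dx=\frac{e^{-\zeta x_0}(1-e^{-\eta\zeta})}{\eta\zeta^2}=O\Big(\frac1{1+\theta^2}\Big).$$
With $Y=y\Pi_n$, Fourier inversion gives
$$\mathbb E\Big[\chi\Big(\log\frac Y{t_n(h)}\Big);Y>0\Big]=\frac{e^{-n\gamma(h)}}{4\pi}\int\hat\chi(\zeta)\Big(\mathbb E|y|^\zeta\,\phi_h^n+\mathbb E\big[\operatorname{sgn}(y)|y|^\zeta\big]\tilde\phi_h^n\Big)d\theta.$$
The range $|\theta|>T$ contributes $O(T^{-1}n^{-1/2})$ to the integral. On $|\theta|\le T$, the second term is exponentially small by (4). In the first term, rescale $\theta$ by $\sqrt n$ and use (4) for domination. Letting $n\to\infty$ and then $T\to\infty$, we find that $\sqrt n$ times the integral tends to
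$$\hat\chi(h)\,\mathbb E|y|^h\sqrt{2\pi}/\sigma_h,$$
uniformly on $J$. The two ramps bound $\mathbf 1_{\{x>0\}}$ from above and below, and $\hat\chi(h)\to1/h$ uniformly on $J$ as $\eta\to0$. This proves (3) for the plus sign. For the minus sign, replace $y$ by $-y$.

*Step 2: duality.* Realize $\mathcal L$ on $(0,1)$ and write $Q_Y$ for the quantile function of $Y$. Fix $s_0>1$ with $F\le C\|\cdot\|_{s_0}$, and denote conjugate exponents by a star. Let $\mathcal D$ be the set of nondecreasing $\ell\in L^{s_0^*}$ such that $\int\ell=0$ and $\int Q_Z\ell\le F(Z)$ for all $Z\in\mathcal L$. Then
$$F(Y)=\max_{\ell\in\mathcal D}\int Q_Y\ell.\tag{5}$$
Indeed, Hahn–Banach gives a centered $\ell'\in L^{s_0^*}$ with $\int Z\ell'\le F(Z)$ for all $Z$ and equality at $Z=Q_Y$. Write $\ell'=\ell(U)$ with $\ell$ nondecreasing and $U$ uniform. Testing with $Q_Z(U)$ shows that $\ell\in\mathcal D$. The Hardy–Littlewood rearrangement inequality gives $\int Q_Y\ell\ge\int Q_Y\ell'=F(Y)$.

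We need three consequences.

(a) For $\ell\in\mathcal D$ we have $-C/u\le\ell(u)\le C/(1-u)$. To see this, test with $\mathbf 1_{(u,1)}-(1-u)$ to get $\int_u^1\ell\le C$, and use monotonicity and $\int\ell=0$.

(b) $F\ge c\|\cdot\|_1$ for some $c>0$. Choose $\ell\in\mathcal D$ and $u_1<u_2$ with $d=\ell(u_2)-\ell(u_1)>0$. Then
$$F(Y)\ge\iint_{u'<u}\big(Q_Y(u)-Q_Y(u')\big)\big(\ell(u)-\ell(u')\big)\,du'du\ge d\,u_1\int_{u_2}^1Q_Y,$$
where we kept only $u'<u_1$, $u>u_2$ and used $\int_0^{u_1}Q_Y\le0$. The function $u\mapsto\int_u^1Q_Y$ is concave, vanishes at $0$ and $1$, and has maximum $\|Y\|_1/2$. Its value at $u_2$ is therefore at least $\min(u_2,1-u_2)\|Y\|_1/2$.

(c) If $v,w\in\mathcal L$ are nondecreasing on $(0,1)$, then $F(v+w)\ge F(w)$. This follows from (5), since $\int v\ell\ge0$ for $\ell\in\mathcal D$.

*Step 3: growth.* Let $z_0$ be a symmetric random sign and $c_n=F(z_0\Pi_n)$. We claim that
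$$\limsup_n c_n^{1/n}\ge\|\xi\|_p.\tag{6}$$
For $p=1$ this follows from (b). Suppose that $p>1$ and (6) fails. Then $c_n\le Ce^{n\Lambda(h)/h}$ for some $h\in(1,p)$. Put $\gamma=\gamma(h)$ and $u_n=\mathbb P(z_0\Pi_n>t_n(h))$. By (3), $u_n$ is of exact order $n^{-1/2}e^{-n\gamma}$. Since $z_0\Pi_n$ is symmetric, every $\ell\in\mathcal D$ satisfies
$$c_n\ge\int_{1/2}^1Q_{z_0\Pi_n}(u)\big(\ell(u)-\ell(1-u)\big)du\ge t_n(h)\,u_n\big(\ell(1-u_n)-\ell(u_n)\big).$$
Together with (a) at $u=1/2$, this gives $|\ell|\le C\sqrt n\,e^{n\gamma(1-1/h)}$ on $[u_n,1-u_n]$ for large $n$. For $s>h$ we have $s^*(1-1/h)<1$. Hence
$$\int|\ell|^{s^*}\le C+C\sum_nu_{n-1}\,n^{s^*/2}e^{n\gamma s^*(1-1/h)}<\infty,$$
uniformly over $\mathcal D$. By (5) and Hölder's inequality, $F\le C_s\|\cdot\|_s$ for every $s>h$. This contradicts $h<p$ and proves (6).

Fix a sequence $n_j$ that realizes the upper limit in (6).

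*Step 4: comparison.* Let $0<\|y\|_p<\|z\|_p$. We show that
$$F(y\Pi_n)\le F(z\Pi_n)+o(c_n)\qquad\text{along }n=n_j.\tag{7}$$
Choose $0<h_-<p<h_+$ such that $\mathbb E|y|^h<\mathbb E|z|^h$ on $[h_-,h_+]$. Write $Y=y\Pi_n$ and $Z=z\Pi_n$. By (3), for large $n$,
$$\mathbb P(\pm Y>t)\le\mathbb P(\pm Z>t)\qquad\text{for all }t\in[t_n(h_-),t_n(h_+)].$$
Consequently $Q_Y$ lies between $0$ and $Q_Z$ almost everywhere on the set
$$\mathcal W=\{u:\ t_n(h_-)<|Q_Y(u)|<t_n(h_+)\}.$$

Let $\beta=\max\{\mathbb P(\xi>0),\mathbb P(\xi<0),1/2\}<1$. Conditioning on all factors of $Z$ but the last shows that $\mathbb P(\pm Z>0)\le\beta$. So there is $u_0\in[1-\beta,\beta]$ with $Q_Z\le0$ to its left and $Q_Z\ge0$ to its right.

Let $\ell$ attain (5) for $Y$ and put $\ell_0=\ell-\ell(u_0)$. Then $Q_Z\ell_0\ge0$ everywhere, and $Q_Y\ell_0\le Q_Z\ell_0$ a.e. on $\mathcal W$. With $R=Q_Y\mathbf 1_{\mathcal W^c}$ we obtain, for every $s>p$,
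$$\begin{aligned}F(Y)=\int Q_Y\ell_0&\le F(Z)+\int R\,\ell_0\\&\le F(Z)+F(R-\mathbb ER)+|\ell(u_0)|\,\|R\|_1\\&\le F(Z)+C_s\|R\|_s.\end{aligned}$$
By (a), the constant $C_s$ does not depend on $n$. For $p<s<h_+$,
$$\|R\|_s^s\le\sum_\pm t_n(h_\pm)^{s-h_\pm}\,\mathbb E|Y|^{h_\pm}\le C\sum_\pm e^{n[\Lambda(h_\pm)+(s-h_\pm)\Lambda'(h_\pm)]}.$$
At $s=p$, both brackets are strictly less than $\Lambda(p)$, by strict convexity. Taking $s$ slightly above $p$ gives $\|R\|_s\le C\lambda^n$ with $\lambda<\|\xi\|_p$. Now (6) yields (7).

Apply (7) to compare $y$ with $tz_0$, for $t$ above and below $\|y\|_p$. It follows that $F(y\Pi_{n_j})/c_{n_j}\to\|y\|_p$, which proves the first assertion. The second follows because $F(y\Pi_n)=c^nF(y)$. ∎

### Proof of Proposition 1

The function (1) is continuous and coercive, so a minimizer exists, and all $\alpha_{ik}$ are positive. Write $F=\|\cdot\|_p$. Suppose that the other agents use their gains and that agent $i$ plays $v$ at time $k$. Put $a'=a_k-\sum_{j\ne i}b_{jk}\kappa_{jk}$.

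If $y_k\neq0$, take a linear functional $\ell$ with $|\ell|\le F$ and $\ell(y_k)=F(y_k)$. Put $\lambda=-\ell(v)/F(y_k)$. Then
$$F(ty_k+bv)\ge|t-b\lambda|\,F(y_k)\qquad(t,b\in\mathbb R).$$
This gives $F(v)\ge|\lambda|F(y_k)$ and $F(y_{k+1})\ge\mu(a'-b_{ik}\lambda)F(y_k)$. For the latter, use $F(y\epsilon)=\|\epsilon\|_pF(y)$ in model (A), and condition on $\epsilon_{k+1}$ in model (B). Since $\kappa_{ik}$ minimizes (1) in the $i$-th coordinate,
$$q_{ik}\rho(y_k)+r_{ik}\rho(v)+\alpha_{i,k+1}\rho(y_{k+1})\ge\alpha_{ik}\rho(y_k).$$
This is trivial if $y_k=0$, and it is an equality for $v=-\kappa_{ik}y_k$. Summing over $k$ completes the proof. ∎

### Reduction to a Static Problem

A *multiplier of horizon $N$* is $\xi=\epsilon_1\cdots\epsilon_N$ in model (A). In model (B) it is $\xi=\prod_{k=1}^{N-1}(a_k+\epsilon_{k+1})$, with arbitrary real $a_k$. The functional $g(y)=\rho(y\xi)$ again satisfies (R1)–(R3). For $r>0$ and $b\ne0$ put
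$$H(y,v)=r\rho(v/b)+g(y-v).$$
A *partition space* $V$ consists of the centered variables that are constant on the cells of a finite partition with at least three cells, all of positive probability. Any finitely many simple elements of $\mathcal L$ lie in one such space.

**Lemma 2.** *Suppose that every game of horizon $N$ has a linear $K$-equilibrium. Then, for every multiplier of horizon $N$, all $r,b$, and all simple $y,v\in\mathcal L$,*
$$\min_{0\le\kappa\le1}H(y,\kappa y)\le K\,H(y,v).\tag{8}$$
*If the gains can be chosen independently of the initial law, then one $\kappa=\kappa(r,b,\xi)\in[0,1]$ satisfies $H(y,\kappa y)\le KH(y,v)$ for all such $y,v$.* □

*Proof.* Let $y,v\in V$. First assume that $y$ takes distinct values on distinct cells, so that $v$ is a function of $y$, and that $v\ne y$.

For $0<\delta<1$, set $b_{1,0}=-b$ and all other $b_{ik}=0$. Set $r_{1,0}=r$, set $q_{1k}=\delta$ for $k<N$, and let all other weights be $1$. In model (A), take $y_0=y$ and all $a_k=1$. In model (B), take $y_0=\delta y$ and $a_0=1/\delta$, with the later $a_k$ as in $\xi$.

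If agent 1 plays $v/b$ at time $0$, then
$$y_N=(y-v)\xi\ \text{ in (A)},\qquad y_N=(y-v+\delta y\epsilon_1)\xi\ \text{ in (B)}.$$
If it plays zero afterwards, its cost tends to $H(y,v)$ as $\delta\to0$, by (R3).

In a linear $K$-equilibrium, agent 1 plays some $\kappa_\delta y/b$ at time $0$. Comparison with $v=0$ shows that $\kappa_\delta$ stays bounded, so $\kappa_\delta\to\kappa$ along a subsequence. The lower limit of its equilibrium cost is then at least $H(y,\kappa y)$. Here we use (R3) at nonzero limits and $\rho\ge0$ at zero limits. Hence $H(y,\kappa y)\le KH(y,v)$. Moving $\kappa$ to the nearest point of $[0,1]$ does not increase the left side.

The pairs considered are dense in $V\times V$, and $H$ is continuous there. This proves (8). The coefficients do not depend on $y$. So under the additional hypothesis $\kappa_\delta$ does not depend on $y$, and one subsequence serves for all $y$. ∎

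### Proof of Proposition 2

*Step 1: a consequence of optimality.* Under the hypothesis of part 1, (8) holds with $K=1$. The multiplier is $\xi=\epsilon$ in model (A), and $\xi=a+\epsilon$ for any real $a$ in model (B). Fix a partition space $V$ with a Euclidean structure. On $V$ write $f_\sigma(y)=\rho(\sigma y)$ for $\sigma=\pm1$, and $f=f_{+1}$.

Let $y\in V\setminus\{0\}$ and $t_1,t_2>0$. Let $\phi>0$ be a subgradient of $t\mapsto f_\sigma(ty)$ at $t_1$, and let $\gamma>0$ be a subgradient of $t\mapsto g(ty)$ at $t_2$. We claim that, for all $d\in V$ and $\lambda_1,\lambda_2>0$,
$$\frac{f_\sigma(t_1y+\lambda_1d)-f_\sigma(t_1y)}{\lambda_1\phi}+\frac{g(t_2y-\lambda_2d)-g(t_2y)}{\lambda_2\gamma}\ge0.\tag{9}$$
Take $\beta=\lambda_2/\lambda_1$, $b=\sigma\beta$, $r=\beta\gamma/\phi$ and $Y=(\beta t_1+t_2)y$. On the segment from $0$ to $Y$, the function $H(Y,\cdot)$ is convex by (R2), and it has a zero subgradient at $\beta t_1y$. By (8), this point minimizes $H(Y,\cdot)$ on all of $V$. Comparing it with $\beta(t_1y+\lambda_1d)$ gives (9).

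*Step 2: convex, homothetic level sets.* In (9) take $\sigma=t_1=t_2=\lambda_1=1$ and $|d|=1$. Since $\phi\ge f(y)$ and $\gamma\le g(2y)$,
$$g(y)-g(y-\lambda_2d)\le\lambda_2\,g(2y)\,f(y+d)/f(y).$$
Thus $g$ is locally Lipschitz on $V\setminus\{0\}$. Exchanging the roles of $f$ and $g$ shows the same for $f$. By Rademacher's theorem, both are differentiable at almost every $y$.

At such a point put $e(y)=\nabla g(y)/(\nabla g(y)\cdot y)$. Letting $\lambda_2\to0$ in (9) with $t_2=\lambda_1=1$ gives
$$f_\sigma(t_1y+d)\ge f_\sigma(t_1y)+\phi\,e(y)\cdot d\qquad(t_1>0,\ d\in V).$$
In particular $\nabla f(y)=(\nabla f(y)\cdot y)\,e(y)$. Letting $\lambda_1\to0$ with $\sigma=t_1=\lambda_2=1$ then gives
$$g(t_2y+d)\ge g(t_2y)+\gamma\,e(y)\cdot d\qquad(t_2>0,\ d\in V).$$
Each of the continuous functions $f_{+1},f_{-1},g$ thus has a supporting affine function at a dense set of points, and so is convex.

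Let $\Gamma$ be the gauge of a sublevel set, at any positive level, of any of these three functions. The supporting inequality at $y/\Gamma(y)$ gives $\Gamma(y')\ge\Gamma(y)\,e(y)\cdot y'$ for all $y'$, with equality at $y'=y$. Hence $\nabla\log\Gamma=e$ almost everywhere. Since $\log\Gamma$ is locally Lipschitz and $V\setminus\{0\}$ is connected, all these gauges are proportional.

*Step 3: the norm.* Define $F$ on $\mathcal L$ by $F(0)=0$ and $\rho(y/F(y))=1$. This definition does not involve $\xi$. By Step 2, $F$ is sublinear on each partition space and satisfies $F(-y)=CF(y)$ there, which forces $C=1$. Moreover, $\rho$ and $g$ are constant on its spheres. So on simple variables $F$ is a norm, and
$$\rho=\psi(F),\qquad g=\tilde\psi(F)\tag{10}$$
with convex, strictly increasing $\psi,\tilde\psi$.

By (R3) and strict monotonicity along rays, $F$ is $L^s$-continuous on $\mathcal L\setminus\{0\}$. Fix a simple $z\ne0$. The bound $F(d)\le F(z+d)+F(z)$ shows that $F$ is bounded on simple variables $d$ of small $L^s$ norm. Hence $F\le C\|\cdot\|_s$ on simple variables. By density, $F$ is a deviation measure and (10) holds on $\mathcal L$. Now $\psi(F(y\xi))=\tilde\psi(F(y))$, and homogeneity gives
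$$F(y\xi)=c_\xi F(y)\qquad(y\in\mathcal L).\tag{11}$$

In model (A), $\epsilon$ takes both signs and is not log-lattice. Lemma 1 shows that $F$ is a multiple of $\|\cdot\|_p$.

In model (B), choose $e_1<e_2$ in the support of $\epsilon$. For $a\in(-e_2,-e_1)$, the variable $a+\epsilon$ takes both signs, and the ratio $(a+e_2)/|a+e_1|$ ranges over $(0,\infty)$. Choose $a',a''$ for which it equals $2$ and $3$, and let
$$\xi^*=(a'+\epsilon_1)(a''+\epsilon_2).\tag{12}$$
This variable takes both signs. The support of $|\xi^*|$ contains nonzero points with ratio $2$ and with ratio $3$. Since $\log2/\log3$ is irrational, $\xi^*$ is not log-lattice. Applying (11) twice gives $F(y\xi^*)=cF(y)$, and Lemma 1 applies again. This proves part 1.

*Step 4: the power.* Sufficiency in part 2 is Proposition 1. Conversely, let $\rho$ be solvable. By part 1, $\rho=\psi(\|\cdot\|_p)$, after rescaling $\psi$. Use the last assertion of Lemma 2 with $b=1/\|\xi\|_p$. For each $r>0$ it gives one $\kappa\in[0,1]$ that minimizes
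$$r\psi(\kappa t)+\psi((1-\kappa)t)$$
simultaneously for all $t>0$.

If $\psi$ is linear, we are done. Otherwise its right derivative satisfies $\psi'(0)<\psi'(\infty)$. The value $\kappa=0$ would require $r\psi'(0)\ge\psi'(\infty)$, and $\kappa=1$ would require $r\psi'(\infty)\le\psi'(0)$. Both fail for $r$ near $1$. For such $r$ we therefore have $0<\kappa<1$ and
$$r\psi'(\kappa t)=\psi'((1-\kappa)t).$$
This holds outside a countable set of $t$, and hence for all $t>0$ by right continuity.

The nondecreasing function $u(x)=\log\psi'(e^x)$ thus satisfies $u(x+l)=u(x)+\log r$, where $l=\log((1-\kappa)/\kappa)$. Distinct $r$ give distinct $l$. So the group of all $l$ for which $u(\cdot+l)-u$ is constant is uncountable, and hence dense in $\mathbb R$. On this group $u-u(0)$ is additive and monotone, so it is linear. By monotonicity, $u$ is affine on $\mathbb R$. Therefore $\psi(t)=Ct^m$ with $m\ge1$. ∎

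### Proof of Proposition 3

For real $\theta$ let $\Phi_\theta(x)=|x|^p+\eta\operatorname{Re}(e^{\mathrm i\theta}|x|^\zeta)$. This function is even and $C^1$, since $p>1$. For $x>0$,
$$\Phi_\theta''(x)\ge x^{p-2}\big(p(p-1)-\eta|\zeta(\zeta-1)|\big)\ge0.$$
So $F^p=\max_\theta\mathbb E\Phi_\theta$ is convex. It is also even and homogeneous of degree $p$. Hence $F$ is a norm, and
$$\|y\|_p\le F(y)\le(1+\eta)^{1/p}\|y\|_p.\tag{13}$$
The hypothesis gives $\big|\mathbb E|\epsilon|^\zeta\big|=\mathbb E|\epsilon|^p$, so $F(y\epsilon)=\|\epsilon\|_pF(y)$. In model (A), the proof of Proposition 1 uses only this identity and the norm property. Thus $F^m$ is solvable with the stated gains.

If $F^m$ were a function of $\|\cdot\|_{p'}$, homogeneity would give $F=C\|\cdot\|_{p'}$, and (13) would force $p'=p$. But the upper bound in (13) is an equality for a random sign and is strict for a Gaussian variable. ∎

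### Proof of Proposition 4

If $D=D(F)$ is finite, then $c\|\cdot\|_p\le F\le cD\|\cdot\|_p$ for some $c>0$. The equilibrium of Proposition 1 is then a $D^m$-equilibrium for $F^m$. This is the upper bound.

Now suppose that every game has a linear $K$-equilibrium. Let $\xi$ be a multiplier of any horizon, and let $\sigma=\pm1$. Both $G(y)=F(y\xi)$ and $F_\sigma(y)=F(\sigma y)$ are deviation measures.

Realize two nonzero simple centered laws by nondecreasing functions $v,w$ on $(0,1)$, and put $y=v+w$. Apply (8) with $b=\sigma$ and $r=(G(y)/F_\sigma(y))^m$, and divide by $G(y)^m$. Using fact (c) from the proof of Lemma 1,
$$2^{1-m}\le K\left[\frac{F_\sigma(v)^m}{F_\sigma(y)^m}+\frac{G(w)^m}{G(y)^m}\right]\le K\left[\frac{F_\sigma(v)^m}{F_\sigma(w)^m}+\frac{G(w)^m}{G(v)^m}\right].$$
Rescaling $v$ by a positive factor leaves the product of the last two fractions unchanged, and it can make them equal. Hence
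$$K\ge2^{-m}\left(\frac{F(\sigma w)\,F(v\xi)}{F(\sigma v)\,F(w\xi)}\right)^{m/2}.\tag{14}$$

Take $\sigma=1$ and $\xi=\Pi_{n_j}$, built from copies of $\epsilon$ in model (A) and from copies of (12) in model (B). By Lemma 1, $F(v\xi)/F(w\xi)\to\|v\|_p/\|w\|_p$. Taking the supremum over simple $v,w$, which are dense, gives $K\ge2^{-m}D^{m/2}$.

Finally, a deviation measure equivalent to $\|\cdot\|_{p'}$ has index $p'$. So $D$ is finite exactly when $F$ is equivalent to an $L^p$ norm. ∎

## VI. Examples

Examples 1–3 assume (N). Let $w_\delta=\delta^{-1}\mathbf 1_E-1$, where $\mathbb P(E)=\delta$.

### A. Example 1: Third and Fourth Moments

Let $\rho=\mathbb Ey^2+\lambda_3\mathbb Ey^3+\lambda_4\mathbb Ey^4$ with $\lambda_4>0$ and $3\lambda_3^2\le8\lambda_4$. This functional is convex and satisfies (R1)–(R3). If it were a function of $\|y\|_p$, the polynomial $t\mapsto\rho(ty)$ would be the same for all $y$ with $\|y\|_p=1$. All laws would then have the same kurtosis. By Proposition 2, some game has no linear equilibrium.

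Here is an instance with two active agents. In model (A), take $N=1$, $\lambda_3=0$, $\lambda_4=1$, all coefficients equal to $1$, and standard Gaussian $y_0$ and $\epsilon$. Put $w=1-\kappa_1-\kappa_2$. Optimality for agent $i$ requires
$$2(w-\kappa_i)y_0+4(3w^3-\kappa_i^3)y_0^3$$
to be constant. This forces $\kappa_1=\kappa_2=w=0$, a contradiction.

Variance times kurtosis, $\rho=\mathbb Ey^4/\mathbb Ey^2$, also satisfies (R1)–(R3). It is multiplicative over independent factors, so the recursion closes among linear strategies. However, it equals $1$ on every nonzero symmetric law on $\{-1,0,1\}$. It is therefore not a strictly increasing function of an $L^p$ norm, and again some game has no linear equilibrium.

### B. Example 2: Expectiles

For $1/2<\tau<1$, the $\tau$-expectile $F(y)$ is sublinear [17]. For centered $y$ it solves
$$F=\beta\,\mathbb E(y-F)_+,\qquad\beta=\frac{2\tau-1}{1-\tau}.$$
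Hence $\frac\beta{1+\beta}\mathbb Ey_+\le F(y)\le\beta\,\mathbb Ey_+$. As $\delta\to0$, the two bounds are approached by $-w_\delta$ and $w_\delta$, respectively. Thus $p(F)=1$ and $D=\tau/(1-\tau)$.

In model (B), apply (14) with $\xi=1$, $\sigma=-1$, and with $v,w$ distributed as $w_\delta,-w_\delta$. This gives
$$(D/2)^m\le K^*\le D^m.$$
So the upper bound of Proposition 4 is attained up to the factor $2^m$. For $\tau=0.99$ and $m=2$, we get $2450\le K^*\le9801$ in model (B). In model (A) with Gaussian noise, Proposition 4 gives $K^*\ge24.75$.

### C. Example 3: Extremiles and Other Spectral Measures

Let $F(y)=\int Q_y\varphi$, where $\varphi$ is a bounded nondecreasing probability density on $(0,1)$ with $\varphi(0+)=0$. Then $p(F)=1$. Let $z_\delta$ take each of the values $\pm1/\delta$ with probability $\delta$, and be zero otherwise. As $\delta\to0$, we have $F(z_\delta)\to\varphi(1-)$ and $F(-w_\delta)\to1$, while both $L^1$ norms tend to $2$. Hence $D\ge\varphi(1-)>1$.

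The extremile of level $\tau>1/2$ has $\varphi(u)=\nu u^{\nu-1}$ with $\nu=\log(1/2)/\log\tau$ [18]. So $F^m$ is not solvable, and $K^*\ge(\nu/4)^{m/2}$. The same holds for expected shortfall, with $1/(1-\tau)$ in place of $\nu$.

The proportional hazard measure [19] with $\varphi(u)=\frac12(1-u)^{-1/2}$ is worse. This density lies in $L^r$ for every $r<2$ but not in $L^2$. Hölder's inequality gives $p(F)\le2$, and testing with centered truncations of $\varphi$ shows that $F/\|\cdot\|_2$ is unbounded. Thus $p(F)=2$ and $D=K^*=\infty$.

### D. Example 4: Lattice Noise

In model (A), let $\epsilon$ be uniform on $\{\pm1,\pm2\}$. By Proposition 3, the risk
$$\rho(y)=\mathbb Ey^2+\tfrac1{50}\Big|\mathbb E|y|^{2+2\pi\mathrm i/\log2}\Big|$$
has the same linear equilibrium gains as the variance. By Proposition 2, it ceases to be solvable once an arbitrarily small independent Gaussian term is added to the noise.

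## VII. Concluding Remarks

Under (R1)–(R3) and (N), the linear equilibria of [1] extend exactly to the risks $C\|x-\mathbb Ex\|_p^m$. For powers of other deviation measures, the worst-case loss of linear strategies is governed by the distance to an $L^p$ norm.

Our results concern linear strategies and do not exclude explicit nonlinear equilibria. Scale-free additive penalties, such as variance plus standardized kurtosis, violate (R2) and are not covered. We have not determined $K^*$ exactly, nor classified all solvable risks for log-lattice noise in model (A).

## References

[1] J. Barreiro-Gomez, T. E. Duncan, B. Pasik-Duncan, and H. Tembine. Semi-explicit solution of some discrete-time mean-field-type games with higher-order costs. arXiv:2505.04988, 2025.

[2] J. Barreiro-Gomez, T. E. Duncan, B. Pasik-Duncan, and H. Tembine. Semi-explicit solution of some discrete-time mean-field-type control with higher-order costs. arXiv:2505.04112, 2025.

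[3] T. E. Duncan and H. Tembine. Linear-quadratic mean-field-type games: A direct method. *Games*, 9(1), 2018.

[4] J. Barreiro-Gomez, T. E. Duncan, and H. Tembine. Discrete-time linear-quadratic mean-field-type repeated games: Perfect, incomplete, and imperfect information. *Automatica*, 112:108647, 2020.

[5] J. Barreiro-Gomez, T. E. Duncan, B. Pasik-Duncan, and H. Tembine. Semi-explicit solutions to some nonlinear nonquadratic mean-field-type games: A direct method. *IEEE Trans. Automatic Control*, 65(6):2582–2597, 2020.

[6] G. Ranade and A. Sahai. Control capacity. *IEEE Trans. Information Theory*, 65(1), 2019.

[7] G. Lambrecht and M. Laurière. Discrete-time mean field type games: Probabilistic setup. arXiv:2512.24313.

[8] G. Aubrun and I. Nechita. The multiplicative property characterizes $\ell_p$ and $L_p$ norms. arXiv:1102.2618, 2011.

[9] C. Fernández-González, C. Palazuelos, and D. Pérez-García. The natural rearrangement invariant structure on tensor products. *J. Math. Anal. Appl.*, 343, 2008.

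[10] X. Mu, L. Pomatto, P. Strack, and O. Tamuz. Monotone additive statistics. arXiv:2102.00618, 2021.

[11] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 31, 1960.

[12] V. V. Petrov. On the probabilities of large deviations for sums of independent random variables. *Theory Probab. Appl.*, 10, 1965.

[13] S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3, 2001.

[14] R. T. Rockafellar, S. Uryasev, and M. Zabarankin. Generalized deviations in risk analysis. *Finance and Stochastics*, 10, 2006.

[15] P. Koch-Medina and C. Munari. Law-invariant risk measures: Extension properties and qualitative robustness. *Statistics & Risk Modeling*, 31, 2014.

[16] B. Randrianantoanina. Isometric classification of norms in rearrangement-invariant function spaces. arXiv:math/9512206, 1995.

[17] F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.

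[18] A. Daouia, I. Gijbels, and G. Stupfler. Extremiles: A new perspective on asymmetric least squares. *J. Amer. Statist. Assoc.*, 114, 2019.

[19] S. Wang. Insurance pricing and increased limits ratemaking by proportional hazards transforms. *Insurance: Mathematics and Economics*, 17, 1995.
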